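# Conserved Occupancies: An Exponential Depth Hierarchy for Input-Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-Convex Neural Networks (ICNNs) are a standard tool for learning functions that must be convex. Their known depth lower bounds concern exact representation with units of fixed arity, and their known size lower bounds do not depend on depth. How size trades against depth has remained open. This work shows that, at every depth, removing one layer can cost an exponential increase in size. For each $H\ge2$, we give a 1-Lipschitz function on the unit $\ell_1$ ball of $\mathbb R^n$ that a ReLU ICNN computes with $H$ hidden layers and $n$ neurons. Every maxout ICNN with $H-1$ hidden layers and mean error at most $1/(400H)$ has size $\exp(\Omega(\sqrt n/H^{7/2}))$, whatever its weights. Under uniform error, the bound extends to all convex nondecreasing activations. The proof adapts an idea from hierarchical reinforcement learning, where a subtask is described by the probability mass that enters it and the mass that leaves it. We show that every neuron of an ICNN obeys such a description. The same idea gives networks of logarithmic depth whose size nearly matches the lower bound for fixed $H$.

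## 1 Introduction

An Input-Convex Neural Network has convex nondecreasing activations and nonnegative weights between hidden units (Amos et al., 2017). These constraints make the output convex in the input. This is why ICNNs are used in control (Chen et al., 2019) and in optimal transport (Makkuva et al., 2020). If a unit may take the maximum of many arguments, one hidden layer already approximates every Lipschitz convex function on a compact set. The benefit of depth is then a matter of size, and the natural question is: *can each additional layer make an input-convex network exponentially smaller?*

Existing techniques do not answer this question. Bakaev et al. (2026) prove sharp depth lower bounds for exact representation, and they leave depth–width tradeoffs for future work. Hertrich & Loho (2024) and Hertrich & Stargalla (2026) prove exponential size lower bounds. These hold at all depths, so they cannot apply to a function that has a small deep ICNN.

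In this work, we give a positive answer for every depth. Our starting point is the Realizable Abstractions of Cipollone et al. (2025). There, a high-level action is specified by how a block of states is entered and by a lower bound on the occupancy of its exits. Any local policy that meets the specification may be used, and the local policies compose into a near-optimal global one. We use this principle in the converse direction. Our target is the optimal value of a stopping problem, viewed as a function of its rewards. In *any* ICNN that approximates it, each neuron carries part of the occupancy measure. The difference between the mass that leaves the neuron and the mass that enters it is the same for all policies. This conservation law prevents a layer of subexponential size from resolving more than one stage of the problem.

**Summary of contributions** We prove an exponential separation between any two consecutive depths of maxout ICNNs, for mean error and unrestricted weights (Theorem 2). We extend it to general activations (Theorem 3) and derive a limit on horizon reduction in decision processes (Corollary 4). For our target, both the accuracy $\Theta(1/H)$ and, at fixed $H$, the exponent $\Theta(\sqrt n)$ are optimal (Proposition 5). A similar exponential size suffices to reach logarithmic depth (Theorem 6).

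### Related work

**Depth of input-convex networks** The closest work is Bakaev et al. (2026). They show that ReLU ICNNs need depth $n-1$ to represent the maximum of $n$ numbers. They also prove an exact hierarchy for monotone ReLU networks, using a function that is the case $k=1$ of our target. Valerdi (2024) gives exact depth bounds for binary maxima. Such bounds hold at any size, but they disappear when units can take large maxima. Ours allows these units, general activations, and an error that does not shrink with the dimension.

**Size of input-convex networks** Hertrich & Loho (2024) bound the size of ICNNs by extension complexity, also for approximation. Hertrich & Stargalla (2026) obtain exponential bounds for directed spanning trees and bipartite matchings. Our target has an ICNN of linear size, so its difficulty comes entirely from the limit on depth.

**Unrestricted networks** Classical separations compare one hidden layer with two (Eldan & Shamir, 2016), or use rapidly oscillating functions (Telgarsky, 2016). Safran (2026) proves an exponential $L_2$ hierarchy for ReLU networks with parameters of exponential scale, and asks whether polynomial or constant parameters suffice. For benign targets, such separations face barriers from circuit complexity (Vardi et al., 2021). We obtain a hierarchy with constant parameters within the class of ICNNs, and make no claim about unrestricted networks.

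**Monotone circuits** Depth hierarchies are known for monotone Boolean formulas (Klawe et al., 1984) and monotone threshold circuits (Håstad & Goldmann, 1991). ICNNs differ in that their values are real and their input weights can cancel. We borrow two ideas from circuit and communication complexity: eliminating one round at a time, and the fact that a large set of inputs fixes few coordinates (Nisan & Wigderson, 1993; Raz & McKenzie, 1999). The deficits defined below are a layered form of the slack factorizations of Yannakakis (1991).

**Decision processes** From Cipollone et al. (2025) we take the description of a subtask by its entries and exit occupancies, the one-sided realization constraint, and the use of states that remember their predecessor. Their paper does not consider neural networks or size lower bounds. Grids over the exits of a region appear, for values, in Hauskrecht et al. (1998). ReLU networks have been interpreted as stopping games by Gaubert & Vlassopoulos (2025).

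## 2 Preliminaries

**Notation** Let $[k]=\{1,\dots,k\}$. We write $\operatorname{avg}$ for a uniform average. Unless restricted, the indices $h,i,j,l$ range over $[k]$. The unit $\ell_1$ ball of $\mathbb R^n$ is $K$.

**Convex networks** A *convex network* on $w\in\mathbb R^n$ is a nonempty sequence of units followed by an output. A *combination* is a function
$$p(w)=\text{affine}(w)+\sum_u c_u z_u(w),\qquad c_u\ge0,$$
where the $z_u$ are earlier units and the affine part is arbitrary. A *unit* computes $z=\rho(p_1,\dots,p_r)$. Its *arguments* $p_1,\dots,p_r$ are combinations, and its activation $\rho:\mathbb R^r\to\mathbb R$ is convex and nondecreasing in each coordinate. The output is a combination.

The *size* is the total number of arguments. The *depth* is the largest number of units along a path of positive weights, that is, the number of hidden layers. In a *maxout* convex network, each unit is the maximum of any number of arguments. A ReLU is the unit $\max\{0,p\}$. All skip connections are allowed, and weights may have any magnitude.

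**Optimal stopping** Fix integers $H\ge2$ and $k\ge1$, and let $n=Hk^2$. The input has one coordinate $w_t(i,j)$ for each stage $t\in[H]$ and each pair of *contexts* $i,j\in[k]$. With $V_{H+1}=0$, we define
$$V_t(i,j)=\max\Big\{0,\;w_t(i,j)+\operatorname*{avg}_l V_{t+1}(j,l)\Big\},\qquad F(w)=\sum_{i,j}V_1(i,j).\tag{1}$$
This is a ReLU convex network of depth $H$ with $n$ units. It has no biases, and all its nonzero weights are $1$ or $1/k$.

Equation (1) is also a Bellman equation. An agent observes independent uniform contexts, and its state is the pair formed by the previous context $i$ and the current context $j$. At stage $t$, it either stops forever or continues and collects $w_t(i,j)$. The optimal value of this problem is $F(w)/k^2$.

**Occupancy measures** For a policy, let $x_t(i,j)$ be the probability of continuing through stage $t$, given that the contexts at that stage are $(i,j)$. The *exit occupancy* of stage $t$ is $y_t(j)=\operatorname{avg}_i x_t(i,j)$, and we set $y_0=1$. By the usual duality (Lemma 10),
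$$F(w)=\max_{x\in X}\langle x,w\rangle,\qquad X=\{x:\ 0\le x_t(i,j)\le y_{t-1}(i)\text{ for all }t,i,j\}.\tag{2}$$
Since $0\in X\subseteq[0,1]^n$, the function $F$ is positively homogeneous and 1-Lipschitz in the $\ell_1$ norm, and it maps $K$ into $[0,1]$.

## 3 Conserved Occupancies

This section assigns an occupancy measure to each unit of a network and states the lower bounds that follow. The case $H=2$ shows the mechanism. An agent that continues at the first stage may face any of $k$ decisions at the second, while an agent that stops faces none. A unit that controls the first decision must therefore also switch these $k$ later decisions on and off. If no other units lie below it, it needs a separate argument for each way of making them.

The difficulty is that the units of an arbitrary network have no declared meaning. We recover one by evaluating them at special inputs. Let $e_t(i,j)$ denote the coordinate vectors.

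**Definition 1.** The *probes* are the origin and the vectors
$$a_t(i,j)=-\tfrac12e_t(i,j),\qquad b_1(i,j)=-a_1(i,j),\qquad b_{t+1}(i,j)=\operatorname*{avg}_h a_t(h,i)-a_{t+1}(i,j).$$

All probes lie in $K$. As a reward vector, $a_t(i,j)$ penalizes continuing in one state, and $b_t(i,j)$ favors it over stopping.

For the rest of the section, let $k\ge4H$, $m=\lfloor k/(4H)\rfloor$ and $\eta=m/k$. A *stopping set* is a set $Z\subseteq[k]$ of size $m$. It describes the policy that stops as soon as the current context is in $Z$. The occupancy of this policy satisfies $x^Z_t(i,j)=y^Z_{t-1}(i)\,\mathbb I(j\notin Z)$.

Let $\nu_Z$ be the equal mixture of three distributions:

- the point mass at the origin;
- the uniform distribution on the probes $a_t(i,j)$ with $j\in Z$;
- the uniform distribution on the probes $b_t(i,j)$ with $j\notin Z$.

Let $w^Z$ be the mean of $\nu_Z$. By (2), $x^Z$ is optimal for every probe in the support of $\nu_Z$, and hence also for their mean. Therefore,
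$$F(w^Z)=\mathbb E_{\tau\sim\nu_Z}F(\tau).\tag{3}$$
Our input distribution $\mu$ draws a uniform stopping set $Z$ and returns, with equal probability, either $w^Z$ or a sample from $\nu_Z$.

**Definition 2.** Given a maxout convex network and a stopping set $Z$, each unit *selects* its first argument that is maximal at $w^Z$. Replacing all units by their selected arguments turns each unit or combination $f$ into an affine function $\ell_f^Z$. The *deficit* of $f$ is $D_f^Z=f-\ell_f^Z$.

For a combination $p$ with weights $c_u$, and for a unit $z$ that selects $p_s$,
$$D_p^Z=\sum_u c_uD^Z_{z_u},\qquad D_z^Z=(z-p_s)+D^Z_{p_s}.\tag{4}$$
By induction, all deficits are nonnegative and vanish at $w^Z$.

To interpret them, consider the deficit $F-\langle x^Z,\cdot\rangle$ of the target itself. At $a_t(i,j)$, it equals half the mass that continues in state $(i,j)$. At $b_t(i,j)$, it equals half the mass that stops there. Equation (4) distributes these masses among the units, and each unit then satisfies a conservation law.

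**Proposition 1.** *For any unit or combination $f$, any $t<H$ and any $i,j$, the quantity*
$$D_f^Z(a_{t+1}(i,j))+D_f^Z(b_{t+1}(i,j))-\operatorname*{avg}_hD_f^Z(a_t(h,i))-D_f^Z(0)$$
*does not depend on $Z$.*

The first two terms are the mass that leaves state $(i,j)$. The third is the mass that enters it, and the last is an error term. Thus, a unit behaves like an abstract action: its balance is fixed in advance, and different stopping sets only realize that balance in different ways.

The use of pairs as states matters here. If a unit serves some $Z$ that contains $i$, then almost no mass enters through $i$ for that $Z$, and the balance cannot be significantly negative. For all the other stopping sets, the unit must then pass on what it receives through $i$, spreading it over all $k$ next contexts.

**The depth hierarchy** The selection made by a small unit reveals little about $Z$, so it can absorb mass at only a few contexts. The remaining mass is left to the layers below, one stage later. This gives our main result. All proofs are in the appendices.

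**Theorem 2.** *Let $H\ge2$ and $k\ge4H$. If a maxout convex network of depth at most $H-1$ computes a function $g$ with $\mathbb E_\mu|g-F|\le1/(400H)$, then its size is at least*
$$\exp\Big(\frac{k}{512H^3}\Big)-1.$$

For fixed $H$, the accuracy is a constant and the bound is $\exp(\Omega(\sqrt n))$, while size $2n$ suffices at depth $H$. The bound remains superpolynomial for $H\le n^{1/7-c}$, for any constant $c>0$. It also applies to the $L_2(\mu)$ error and to the uniform error on $K$, since both dominate the mean error.

The atoms of $\mu$ are not essential. If we add independent noise of $\ell_1$ norm at most $1/(800H)$, the theorem holds with accuracy $1/(800H)$, because some fixed translate of $g$ then satisfies the original hypothesis.

**General activations** Applications often use smooth activations, such as the softplus. Replacing them by piecewise linear functions needs some care, because large weights may amplify the error. However, convexity prevents the nonlinearities of different units from cancelling, and this bounds the amplification.

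**Theorem 3.** *Let $H\ge2$ and $k\ge4H$. Consider a convex network of depth at most $H-1$ in which each unit either is a maximum or has at most $r$ arguments. If it is within $1/(2400H)$ of $F$ everywhere on $K$, then its size is at least*
$$\frac{1}{2\cdot10^5H}\exp\Big(\frac{k}{512(r+2)H^3}\Big).$$

The activations may differ from unit to unit, and no bound is assumed on their derivatives. The case $r=1$ covers the ICNNs of Amos et al. (2017).

**Shortening the horizon** Backward induction in a finite-horizon Markov Decision Process (MDP) is a maxout convex network. It has a unit for each stage and state, and an argument for each action. So, Theorem 2 also limits any abstraction that should serve all reward functions.

**Corollary 4.** *Let $H\ge2$ and $k\ge4H$. Consider a finite MDP with $H-1$ decision stages, whose rewards are affine in $w$ and whose transitions and initial distribution do not depend on $w$. If its optimal value is within $1/(400H)$ of $F(w)$ for all $w\in K$, then it has at least $\exp(k/(512H^3))-1$ stage–state–action triples.*

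## 4 Shallow Networks from Realizable Abstractions

We now turn to upper bounds. First, neither the dependence on $k$ nor the order of the accuracy in Theorem 2 can be improved for this target.

**Proposition 5.** *At depth $H-1$, there exist (i) a maxout convex network of size at most $k^2(2H+2^k)$ that computes $F$ exactly, and (ii) a ReLU convex network of size at most $2H^2k^2$ that is within $1/H$ of $F$ on $K$.*

A comparable exponential size allows us to remove almost all the layers. Here, we apply the method of Cipollone et al. (2025) in its original direction, treating each stage as a block with $k$ exits. Let $q=\lceil H/\varepsilon\rceil$ and $Y=\{0,1/q,\dots,1\}^k$. An abstract action is a pair $y,y'\in Y$, made of an entry occupancy and a required exit occupancy. The value of its best realization at stage $t$ is
$$\max_{x\in\mathbb R^{k\times k}}\langle x,w_t\rangle\quad\text{s.t.}\quad0\le x(i,j)\le y(i),\quad\operatorname*{avg}_i x(i,j)\ge y'(j)\quad\forall i,j.\tag{5}$$
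Once the occupancy at an intermediate stage is fixed, the stages before and after it can be solved independently. Algorithm 1 does this recursively. Repeated calls share their units. Feasibility does not depend on $w$, so infeasible calls, and the terms that contain them, are deleted when the network is built.

> **Algorithm 1:** $\text{Compose}(s,t,y,y')$
>
> 1. **if** $t=s+1$ **then return** the value of (5)
> 2. $u\gets\lfloor(s+t)/2\rfloor$
> 3. **return** $\max_{y''\in Y}\ \big[\text{Compose}(s,u,y,y'')+\text{Compose}(u,t,y'',y')\big]$

**Theorem 6.** *For $0<\varepsilon\le1$, $\mathrm{Compose}(0,H,\mathbf 1,\mathbf 0)$ is computed by a maxout convex network of depth at most $1+\lceil\log_2H\rceil$ and size at most $2H(2H/\varepsilon)^{4k}$. It is within $\varepsilon$ of $F$ on $K$.*

Fix $H\ge4$ and the accuracy $1/(400H)$. As $k$ grows, the smallest maxout convex network for $F$ has size $\exp(\Theta(\sqrt n))$ at every depth from $1+\lceil\log_2H\rceil$ to $H-1$. At depth $H$, it has size at most $2n$.

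## 5 Conclusion

This work shows that the depth hierarchy of input-convex networks is exponential between any two consecutive levels, even for approximation, with unbounded weights and general activations. The reason is that *each neuron has a fixed balance of entry and exit occupancies*, just as the actions of a Realizable Abstraction do.

Our input distribution is designed for the proof, and the accuracy is independent of the dimension only under the $\ell_1$ normalization, since the Euclidean Lipschitz constant of $F$ is $\sqrt n$. We do not know whether a similar hierarchy holds for ICNNs under Gaussian inputs, or whether another target gives a separation of $\exp(\Omega(n))$.

# Appendices

## A Proof of the depth hierarchy

**Proof of Proposition 1.** By Definition 1, $a_{t+1}(i,j)+b_{t+1}(i,j)=\operatorname{avg}_ha_t(h,i)$. Hence, every affine function $\ell$ satisfies
$$\ell(a_{t+1}(i,j))+\ell(b_{t+1}(i,j))=\operatorname*{avg}_h\ell(a_t(h,i))+\ell(0).$$
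The quantity in the statement is therefore unchanged when $D_f^Z$ is replaced by $f$. ∎

The main theorem needs some more notation. Its proof comes next, followed by the two lemmas it uses.

Let $\mathbb P$ be the uniform distribution on stopping sets. For a nonempty family $Q$ of stopping sets, $\mathbb P_Q$ and $\mathbb E_Q$ refer to a uniform $Z\in Q$. We call $Q$ *large* if $\mathbb P(Q)\ge\theta:=\exp(-m^2/(8k))$. Its *free* contexts are
$$\operatorname{free}(Q)=\{j:\ \mathbb P_Q(j\in Z)\ge\eta/2\}.$$
For a unit or combination $f$, the mass that it carries to the free contexts at stage $t$ is
$$M_t(f,Q)=\frac1{k^2}\sum_i\sum_{j\in\operatorname{free}(Q)}\mathbb E_QD_f^Z(a_t(i,j)).$$
The errors of $f$ are its deficits on the support of $\nu_Z$:
$$O(f,Q)=\mathbb E_QD_f^Z(0),$$
$$A_t(f,Q)=\mathbb E_Q\operatorname*{avg}_{i\in[k],\,j\in Z}D_f^Z(a_t(i,j)),\qquad B_t(f,Q)=\mathbb E_Q\operatorname*{avg}_{i\in[k],\,j\notin Z}D_f^Z(b_t(i,j)).$$
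For $t<H$, let $\mathrm{Err}_t=2O+2A_t+2A_{t+1}+B_{t+1}$. All these quantities are nonnegative.

**Proof of Theorem 2.** Let $\varepsilon=1/(400H)$ and $\Delta=g-F$. Assume, for a contradiction, that the size $N$ satisfies $N+1<\exp(k/(512H^3))$. Since $m\ge k/(8H)$, this gives $(N+1)^H\theta<1$.

*Discarding rare selections.* A *route* is a possibly empty sequence of at most $H-1$ arguments of the network. Its *class* is the family of stopping sets for which each of these arguments is selected by its unit. The number of routes is at most $(N+1)^{H-1}\le(N+1)^H/2$.

Start with the family $G$ of all stopping sets. While some class $C$ has $0<\mathbb P(C\cap G)<\theta$, remove $C$ from $G$. Each class is removed at most once, so the process ends with $\mathbb P(G)\ge1/2$. At that point, every nonempty intersection of $G$ with a class is large. This includes $G$ itself.

*The errors at the output.* The function $\ell_g^Z$ is affine and agrees with $g$ at $w^Z$, the mean of $\nu_Z$. Using (3),
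$$\mathbb E_{\tau\sim\nu_Z}D_g^Z(\tau)=\mathbb E_{\tau\sim\nu_Z}g(\tau)-g(w^Z)=\mathbb E_{\tau\sim\nu_Z}\Delta(\tau)-\Delta(w^Z).$$
This quantity is nonnegative, and its mean over all $Z$ is at most $2\varepsilon$. So, its mean over $G$ is at most $4\varepsilon$. By the definition of $\nu_Z$,
$$O(g,G)+\frac1H\sum_{t=1}^H\big(A_t(g,G)+B_t(g,G)\big)\le12\varepsilon.$$
In particular,
$$B_1(g,G)\le12H\varepsilon,\qquad\sum_{t=1}^{H-1}\mathrm{Err}_t(g,G)\le48H\varepsilon.\tag{6}$$

*The mass at the output.* By symmetry, averaging $\nu_Z$ over all $Z$ makes the $a$-probes uniform, and likewise the $b$-probes. Hence,
$$|\Delta(0)|+\operatorname*{avg}_{t,i,j}\big(|\Delta(a_t(i,j))|+|\Delta(b_t(i,j))|\big)\le6\varepsilon.$$
Since $H\ge2$, the numbers $\xi(i,j)=|\Delta(a_1(i,j))|+|\Delta(b_1(i,j))|+2|\Delta(0)|$ have average at most $6H\varepsilon$.

Now, $b_1(i,j)=-a_1(i,j)$, $F(b_1(i,j))=1/2$ and $F(a_1(i,j))=F(0)=0$. Therefore,
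$$D_g^Z(a_1(i,j))+D_g^Z(b_1(i,j))-2D_g^Z(0)=g(a_1(i,j))+g(b_1(i,j))-2g(0)\ge\tfrac12-\xi(i,j).$$
It follows that $D_g^Z(a_1(i,j))\ge\frac12-\xi(i,j)-D_g^Z(b_1(i,j))$. We sum this inequality over all $i$ and over $j\in\operatorname{free}(G)\setminus Z$. By Lemma 8, there are at least $k-2m$ such $j$. Dividing by $k^2$, averaging over $G$ and using $\eta\le1/8$, we obtain
$$M_1(g,G)\ge\frac{1-2\eta}2-6H\varepsilon-B_1(g,G)\ge\frac38-18H\varepsilon.\tag{7}$$

*Descending through the layers.* We define lists $T_0,\dots,T_{H-1}$ of triples $(p,Q,\omega)$, each made of a combination, a family and a weight. The list $T_0$ contains only $(g,G,1)$.

Consider a triple $(p,Q,\omega)$ in $T_d$, a unit $z_u$ with weight $c_u>0$ in $p$, and an argument $p_s$ of $z_u$. Let $Q_{u,s}$ contain those $Z\in Q$ for which $z_u$ selects $p_s$. If this family is nonempty, we add to $T_{d+1}$ the triple
$$\big(p_s,\ Q_{u,s},\ \omega\,c_u\,\mathbb P_Q(Q_{u,s})\big).$$
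Every family in these lists is a nonempty intersection of $G$ with a class, so it is large.

By (4), both $M_t(p,Q)$ and $\mathrm{Err}_t(p,Q)$ are the $c_u$-weighted sums of the same quantities for the units $z_u$. Moreover, (4) and $z_u\ge p_s$ give
$$\mathrm{Err}_t(z_u,Q)\ge\sum_s\mathbb P_Q(Q_{u,s})\,\mathrm{Err}_t(p_s,Q_{u,s}).$$
By induction on $d$, it follows that $\sum_{T_d}\omega\,\mathrm{Err}_t(p,Q)\le\mathrm{Err}_t(g,G)$ for all $d$ and $t$.

Let $S_d=\sum_{T_d}\omega\,M_{d+1}(p,Q)$. Applying Lemma 7 with $t=d+1$ to each unit of each triple in $T_d$ gives
$$S_{d+1}\ge(1-2\eta)S_d-\mathrm{Err}_{d+1}(g,G),\qquad0\le d\le H-2.$$
The depth is at most $H-1$, so the combinations in $T_{H-1}$ contain no units. Their deficits are zero, and hence $S_{H-1}=0$. On the other hand, $(1-2\eta)^{H-1}\ge1-2\eta H\ge1/2$. Using (6) and (7),
$$0=S_{H-1}\ge\frac12\Big(\frac38-18H\varepsilon\Big)-48H\varepsilon=\frac3{16}-\frac{57}{400}>0,$$
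which is a contradiction. ∎

**Lemma 7.** *Let $z=\max_sp_s$ be a unit. Partition a nonempty family $Q$ into the nonempty families $Q_s$ on which $z$ selects $p_s$. If every $Q_s$ is large, then, for any $t<H$,*
$$\sum_s\mathbb P_Q(Q_s)\,M_{t+1}(p_s,Q_s)\ge(1-2\eta)\,M_t(z,Q)-\mathrm{Err}_t(z,Q).$$

*Proof.* We write $D^Z$ for $D_z^Z$, and errors without arguments refer to $(z,Q)$. Let $I^Z(i)=\operatorname{avg}_hD^Z(a_t(h,i))$ be the mass entering through $i$, so that
$$M_t(z,Q)=\frac1k\sum_{i\in\operatorname{free}(Q)}\mathbb E_QI^Z(i).$$

We first move this mass forward by one stage. By Proposition 1, the balance
$$\kappa(i,j)=D^Z(a_{t+1}(i,j))+D^Z(b_{t+1}(i,j))-I^Z(i)-D^Z(0)$$
is the same for all $Z$. Since deficits are nonnegative, $\kappa(i,j)\ge-I^Z(i)-D^Z(0)$ for every $Z$. For $i\in\operatorname{free}(Q)$, we average this bound over those $Z\in Q$ that contain $i$. This gives $\kappa(i,j)\ge-\lambda_i$, where
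$$\lambda_i=\frac2\eta\,\mathbb E_Q\big[\mathbb I(i\in Z)\big(I^Z(i)+D^Z(0)\big)\big].$$
We use the same formula to define $\lambda_i\ge0$ for all $i$. Because $|Z|=\eta k$, we have $\operatorname{avg}_i\lambda_i=2A_t+2O$.

Returning to the definition of $\kappa$, for every $Z\in Q$, $i\in\operatorname{free}(Q)$ and $j\in[k]$,
$$D^Z(a_{t+1}(i,j))\ge I^Z(i)-\lambda_i-D^Z(b_{t+1}(i,j)).$$
Fix $Z\in Q_s$, and sum over $i\in\operatorname{free}(Q)$ and $j\in\operatorname{free}(Q_s)\setminus Z$. By Lemma 8, there are at least $(1-2\eta)k$ such $j$. By nonnegativity, we may enlarge the ranges of the sum on the left and of the subtracted sums on the right. Hence,
$$\frac1{k^2}\sum_i\sum_{j\in\operatorname{free}(Q_s)}D^Z(a_{t+1}(i,j))\ \ge\ \frac{1-2\eta}k\sum_{i\in\operatorname{free}(Q)}I^Z(i)-2A_t-2O-\operatorname*{avg}_{i\in[k],\,j\notin Z}D^Z(b_{t+1}(i,j)).$$
Averaging over $Z\in Q$,
$$\sum_s\mathbb P_Q(Q_s)\,M_{t+1}(z,Q_s)\ge(1-2\eta)M_t(z,Q)-2A_t-2O-B_{t+1}.\tag{8}$$

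Next, we pass from $z$ to its arguments. For $Z\in Q_s$, equation (4) says that $D^Z-D^Z_{p_s}=z-p_s$. This function does not depend on $Z$, and it lies between $0$ and $D^Z$. So, for $j\in\operatorname{free}(Q_s)$,
$$(z-p_s)(a_{t+1}(i,j))\le\frac2\eta\,\mathbb E_{Q_s}\big[\mathbb I(j\in Z)\,D^Z(a_{t+1}(i,j))\big].$$
Summing over all $i$ and these $j$, and dividing by $k^2$,
$$M_{t+1}(z,Q_s)-M_{t+1}(p_s,Q_s)\le2A_{t+1}(z,Q_s).$$
With weights $\mathbb P_Q(Q_s)$, the right-hand sides average to $2A_{t+1}$. Together with (8), this proves the statement. ∎

**Lemma 8.** *If $Q$ is large, then $|\operatorname{free}(Q)|>k-m$.*

*Proof.* Otherwise, there is a set $J$ of $m$ contexts that are not free, and $\mathbb E_Q|Z\cap J|\le\eta m/2$. By Jensen's inequality and Lemma 11,
$$\mathbb P(Q)\,e^{-\eta m/2}\le\mathbb E\,e^{-|Z\cap J|}\le\big(1-\eta(1-e^{-1})\big)^m\le e^{-0.63\,\eta m}.$$
Thus, $\mathbb P(Q)\le e^{-0.13\,\eta m}<e^{-\eta m/8}=\theta$, and $Q$ is not large. ∎

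## B General activations

**Proof of Theorem 3.** Let $N$ be the size of the network, let $g$ be its output, and set $\delta=1/(2400H)$. Since $|g|\le2$ on $K$, Lemma 9 gives a maxout convex network $\tilde g$ that is within $2\delta$ of $F$ on $K/3$. By homogeneity, $w\mapsto3\tilde g(w/3)$ is within $6\delta=1/(400H)$ of $F$ on $K$. This rescaling changes neither the depth nor the size. By Theorem 2,
$$\exp\Big(\frac k{512H^3}\Big)\le1+N\Big(1+\frac{80N}\delta\Big)^{r+1}\le(2\cdot10^5HN)^{r+2}.$$
Solving for $N$ gives the result. ∎

**Lemma 9.** *Consider a convex network of size $N$ whose units are maxima or have at most $r$ arguments, and whose output satisfies $|g|\le2$ on $K$. For any $0<\delta\le1$, there is a maxout convex network of no greater depth and of size at most $N(1+80N/\delta)^{r+1}$, whose output satisfies $g-\delta\le\tilde g\le g$ on $K/3$.*

*Proof.* Let $\delta'=\delta/(20N)$. We measure the nonlinearity of each unit by
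$$\beta_u=\max_{v\in K}\big[z_u(v)+z_u(-v)-2z_u(0)\big]\ge0.$$

*A few tangents approximate each unit.* Fix a unit $z=\rho(p)$ that is not a maximum, where $p$ is its vector of arguments, and omit the index $u$. For $x\in K/3$, let $\Lambda_x$ be a supporting affine function of $\rho$ at $p(x)$. Its slopes are nonnegative, because $\rho$ is nondecreasing. So, the function $\varphi_x=\Lambda_x\circ p$ is convex, is at most $z$, and equals $z$ at $x$.

Let $\ell_0$ be a supporting affine function of $z$ at the origin. For $v\in K$, the numbers $(z-\ell_0)(v)$ and $(z-\ell_0)(-v)$ are nonnegative, and their sum is at most $\beta$. Hence, the convex function $\psi=\varphi_x-\ell_0$ is at most $\beta$ on $K$, and $\psi(x)\ge0$. For $w\in K/3$, we have $2x-w\in K$, and therefore
$$\psi(w)\ge2\psi(x)-\psi(2x-w)\ge-\beta.$$

It follows that any two functions $\varphi_x$ are within $2\beta$ of each other in the uniform norm on $K/3$. They all lie in the span of the constant function and the arguments, which has dimension at most $r+1$. By comparing volumes, a maximal subset with pairwise distances greater than $\delta'\beta$ has at most $(1+4/\delta')^{r+1}$ elements. If $\beta=0$, it has one element. By maximality, for each $w\in K/3$, some member of this subset satisfies
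$$\varphi_x(w)\ge\varphi_w(w)-\delta'\beta=z(w)-\delta'\beta.$$

We replace $\rho$ by the maximum of the corresponding functions $\Lambda_x$. Doing this for every unit that is not a maximum gives a maxout convex network of the stated size and no greater depth. By monotonicity, $\tilde g\le g$.

*The errors are not amplified.* Fix $w\in K/3$. For each unit, choose a retained tangent $\Lambda_u$ such that the nonnegative function $\gamma_u=z_u-\Lambda_u\circ p_u$ satisfies $\gamma_u(w)\le\delta'\beta_u$. For a maximum, $\Lambda_u$ is the projection on an argument that is maximal at $w$.

Replacing every activation by $\Lambda_u$ turns the units into affine functions $\ell_u\le z_u$, and the output into an affine function $\ell\le\tilde g$. Let $\alpha_u\ge0$ be the total weight of the paths from unit $u$ to the output in this linear network. Expanding along these paths,
$$g-\ell=\sum_u\alpha_u\gamma_u,\qquad g-\ell\ge\alpha_u(z_u-\ell_u)\quad\text{for each }u.$$
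The inequality is obtained by keeping only the paths that contain $u$.

Let $\zeta=g(w)-\ell(w)\ge0$. Since $\ell\le g$ and $2w\in K$,
$$\ell(0)=2\ell(w)-\ell(2w)\ge-6-2\zeta.$$
Let $v$ attain the maximum that defines $\beta_u$. Using $\ell_u(0)\le z_u(0)$,
$$\alpha_u\beta_u\le\alpha_u\big[(z_u-\ell_u)(v)+(z_u-\ell_u)(-v)\big]\le g(v)+g(-v)-2\ell(0)\le16+4\zeta.$$
There are at most $N$ units, so
$$\zeta\le\delta'\sum_u\alpha_u\beta_u\le\frac\delta{20}(16+4\zeta)\le\frac45\delta+\frac15\zeta.$$
Thus, $\zeta\le\delta$, and $\tilde g(w)\ge\ell(w)\ge g(w)-\delta$. ∎

## C Upper bounds

**Proof of Proposition 5.** For (i), note that $V_{H-1}(i,j)$ is the maximum of $0$ and the $2^k$ affine functions
$$w_{H-1}(i,j)+\frac1k\sum_{l\in J}w_H(j,l),\qquad J\subseteq[k].$$
Using these units in (1) removes the last stage. The size becomes $2(H-2)k^2+k^2(2^k+1)$.

For (ii), let $F_t$ be obtained from (1) by replacing the ReLUs of stage $t$ with their non-constant arguments. This network has depth $H-1$ and size at most $2Hk^2$. By Lemma 10, $F_t$ maximizes $\langle x,w\rangle$ over those $x\in X$ with $x_t(i,j)=y_{t-1}(i)$.

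Given any $x\in X$, raising $x_t$ to this upper bound can only increase $y_t$, so the result is still in $X$. Only the coordinates of stage $t$ change, each by at most $1$. Hence, $F(w)-\|w_t\|_1\le F_t(w)\le F(w)$. The average of $F_1,\dots,F_H$ is then within $\|w\|_1/H$ of $F(w)$. ∎

**Proof of Theorem 6.** Unrolling the recursion, the output is the maximum of $\langle x,w\rangle$ over those $x$ for which there exist $\bar y_0,\dots,\bar y_H\in Y$, with $\bar y_0=\mathbf 1$ and $\bar y_H=\mathbf 0$, such that
$$0\le x_t(i,j)\le\bar y_{t-1}(i),\qquad y_t(j)\ge\bar y_t(j).$$
Every such $x$ belongs to $X$, so the output is at most $F(w)$.

Conversely, given $x\in X$, define $x'_t=\max\{0,x_t-(t-1)/q\}$ coordinatewise. Its exit occupancies satisfy $y'_t\ge y_t-(t-1)/q$. For $0<t<H$, let $\bar y_t$ be $y'_t$ rounded down to the grid. Then,
$$\bar y_t(i)\ge\max\{0,y_t(i)-t/q\}\ge x'_{t+1}(i,j).$$
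So, $x'$ satisfies the constraints above, and $\|x-x'\|_\infty\le H/q\le\varepsilon$. On $K$, the output is therefore at least $F(w)-\varepsilon$.

It remains to count the layers and the arguments. Problem (5) splits into one linear program for each $j$. The feasible set of each program is a box in $\mathbb R^k$ cut by one halfspace. Its vertices are vertices of the box or crossing points of its edges, so there are at most $(k+1)2^k$ of them. Thus, the value of (5) is a sum of $k$ maxout units of depth one.

The recursion adds at most $\lceil\log_2H\rceil$ layers. It has fewer than $H$ internal intervals, each with at most $|Y|^3$ arguments. Since $q\ge2$, the total size is at most
$$H|Y|^2k(k+1)2^k+H|Y|^3\le2H(q+1)^{4k}\le2H(2H/\varepsilon)^{4k}.\qquad∎$$

### Other lemmas

The next statement is the standard duality between values and occupancy measures. We include its short proof.

**Lemma 10.** *Equation (2) holds. If the ReLUs of one stage $t$ are replaced by their non-constant arguments, it holds with the additional constraints $x_t(i,j)=y_{t-1}(i)$.*

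*Proof.* Let $U_t(i,j)=w_t(i,j)+\operatorname{avg}_lV_{t+1}(j,l)$. For $x\in X$, define $\Phi_t=\sum_{i,j}y_{t-1}(i)V_t(i,j)$, so that $\Phi_1=F(w)$ and $\Phi_{H+1}=0$. Since $V_t=\max\{0,U_t\}$,
$$\Phi_t\ge\sum_{i,j}x_t(i,j)\,U_t(i,j)=\langle x_t,w_t\rangle+\Phi_{t+1}.$$
Equality holds for $x_t(i,j)=y_{t-1}(i)\,\mathbb I(U_t(i,j)>0)$. Summing over $t$ proves (2). At a stage with $V_t=U_t$ and $x_t(i,j)=y_{t-1}(i)$, the same relation holds with equality, which proves the second claim. ∎

The last lemma is Theorem 4 of Hoeffding (1963).

**Lemma 11.** *Let $W$ and $W'$ be the sums of $m$ values drawn uniformly from a finite population of real numbers, without and with replacement, respectively. Then, $\mathbb E\,\phi(W)\le\mathbb E\,\phi(W')$ for every continuous convex function $\phi$.*
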